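# Exact Predictive Resampling of Discrete Responses in Logarithmically Many Forward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling needs a posterior draw of the mean reward, but a prior-data fitted network (PFN) only predicts the next reward. Predictive resampling closes this gap by generating $N$ responses in sequence, which takes $N$ forward passes. The subsampled central limit theorem of Tan et al. takes logarithmically many passes, but gives an asymptotic Gaussian approximation and assumes a parametric learning rate. We show that exactness and logarithmic cost are compatible. Suppose that responses take finitely many values, covariates are exogenous, and the network returns exact, positive posterior predictive probabilities. Then $N$ steps of predictive resampling at a fixed query can be simulated exactly with $O(\log N)$ expected passes. The constant is polynomial in the number of response values and is independent of the prior and the data. If the log-probabilities have uniform error $\eta$, the same algorithm samples the posterior of the mean to Wasserstein error $O(\eta\log(1/\eta))$.

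We then consider target error $\varepsilon$ with network error $\varepsilon^3$. For binary responses, the cost $O(\log(1/\varepsilon))$ is optimal up to a $\log\log(1/\varepsilon)$ factor. For responses drawn from arbitrary Gaussian mixtures with means and positive scales in fixed compact ranges, polylogarithmically many passes suffice. For unrestricted bounded responses, $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$ passes are necessary, so ordinary predictive resampling is nearly optimal.

## 1 Introduction

A contextual bandit algorithm repeatedly sees a context, picks one of $K$ arms, and observes the reward of that arm. Thompson sampling (TS) [14] picks the arm that is best under a posterior draw of the mean rewards. Prior-data fitted networks [10], such as TabPFN [9], make very broad priors available for this purpose. One forward pass approximates the posterior predictive distribution (PPD) of the next response. However, the network never displays its prior or its posterior. A draw of the mean has to be assembled from predictions, and the basic question is how many passes this takes.

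Two approaches are in use. *Predictive resampling* [5, 11, 18] draws a response from the PPD, appends it to the data, and repeats. After $N$ passes, the average generated response is within $O(N^{-1/2})$ of a posterior draw. This works for every prior, but it is slow. For example, the regret bound of Valdettaro et al. [16] over $T$ rounds contains the term $T\sqrt{\log K/(2N)}$, so a $\sqrt T$ guarantee takes about $T$ generated rewards per arm in every round.

The second approach fits a Gaussian to the fluctuations of past predictions [6]. Tan et al. [13] reduce its cost to $O(\log n)$ passes for $n$ observations and use it to build PFN-TS. Their guarantee is asymptotic, and their assumptions make the posterior contract at rate $n^{-1/2}$. It does not cover slower nonparametric rates or the skewed and multimodal posteriors that arise from short histories.

We give a sampler, Leap, that has the output law of the first approach and logarithmic cost. For discrete responses, exogenous covariates and an exact network, it generates all $N$ responses with $O(\log N)$ expected passes, uniformly over priors with positive predictive probabilities (Theorem 1). With an inexact network, its error bound has the same order as that of step-by-step resampling. A quadrature argument extends it to Gaussian mixture responses (Theorem 2). Under a mild condition on near ties, it also reproduces exact TS for discrete rewards with high probability at logarithmic cost per arm and round (Theorem 3).

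Two lower bounds show how far such a speedup can go. The table gives the expected number of passes needed to sample the posterior of the mean to Wasserstein error $\varepsilon$, when the network's log-probabilities are uniformly within $\varepsilon^3$ of the exact ones.

| Responses | Upper bound | Lower bound |
|---|---|---|
| Fixed finite set | $O(\log\frac1\varepsilon)$ (Theorem 1) | $\Omega(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ for binary responses (Theorem 4) |
| Gaussian mixtures with compact parameter range | $O(\log^9\frac1\varepsilon)$ (Theorem 2) | |
| Unrestricted in $[0,1]$ | $O(\varepsilon^{-2})$ (predictive resampling) | $\Omega(\varepsilon^{-2}/\log\frac1\varepsilon)$ (Theorem 5) |

## 2 Posterior Samples from Predictive Queries

### 2.1 PFNs as predictive oracles

A latent variable $\omega\sim\Pi$ determines the conditional law of the response at each covariate value. Responses are independent given $\omega$ and the covariates. As in the regret analysis of [13], covariates are *exogenous*: the posterior is proportional to the prior times the product of the response likelihoods. Fix a dataset $\mathcal D$ and a query $x$.

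**Assumption 1 (Discrete responses).** Responses take $L\ge2$ values $y_1,\dots,y_L\in[0,1]$. After every dataset, the exact PPD gives each value positive probability.

Let $\theta_a=\Pr(Y=y_a\mid x,\omega)$, and let $\nu$ be the posterior law of $\theta$ given $\mathcal D$. It can be any distribution on the simplex that gives its interior positive mass. The mean response is $\mu=\sum_a y_a\theta_a$.

For a count vector $c\in\mathbb N_0^L$, write $|c|=\sum_ac_a$ and $\theta^c=\prod_a\theta_a^{c_a}$. If we append $c_a$ copies of the row $(x,y_a)$ to $\mathcal D$ for each $a$, the PPD at $x$ becomes

$$
q_a(c)=\frac{M(c+e_a)}{M(c)},\qquad M(c)=\int\theta^c\,d\nu, \tag{1}
$$

where $e_a$ is a unit vector. By Cauchy–Schwarz, $q_a(c)$ is nondecreasing in $c_a$. We write $\mathbb E_c$ for expectation under the law proportional to $\theta^c\,d\nu$.

**Assumption 2 (Network error $\eta$).** A forward pass takes one vector $c$ and returns a probability vector $\hat q(c)$. The function $\hat q$ is fixed, and $|\log\hat q_a(c)-\log q_a(c)|\le\eta$ for all $a$ and $c$.

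An *ordinary step* draws $a\sim\hat q(c)$ and replaces $c$ by $c+e_a$. When $\eta=0$, the responses from $N$ ordinary steps have law $\int\theta^{\otimes N}d\nu$. This is the law that we want to simulate.

### 2.2 Predictive resampling in continuous time

Given $\theta$, let $c_1(t),\dots,c_L(t)$ be independent Poisson processes with rates $\theta_1,\dots,\theta_L$. The rates sum to one, so the law of $\theta$ given the path up to time $t$ is proportional to $\theta^{c(t)}d\nu$. Hence $c(\cdot)$ is a Markov process, which takes exact ordinary steps at rate one.

Write $\pi(j;z)=e^{-z}z^j/j!$. From state $c$, the increment over a time interval of length $B$ has law

$$
P_{c,B}(k)=\mathbb E_c\prod_a\pi(k_a;B\theta_a)=e^{-B}\,\frac{M(c+k)}{M(c)}\prod_a\frac{B^{k_a}}{k_a!}. \tag{2}
$$

The sampler uses both expressions. The first lets a few passes certify an upper bound on the whole law, including its tails. The second writes the ratio of two block probabilities as a long product of predictions. Monotonicity lets us flip a coin governed by this product while evaluating only a few of its factors.

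### 2.3 The Leap sampler

To cross the interval $(t,t+B]$ from state $c$, Leap runs a test. If the test passes, it draws the whole increment in one jump. Otherwise it crosses the two halves recursively. When $B=1$, it takes a Poisson(1) number of ordinary steps.

It starts from $c=0$ on $(0,t_\star]$, where $t_\star$ is the power of two in $[2N,4N)$. At the end it takes ordinary steps until $|c|\ge N$, and outputs $N$ responses drawn without replacement from $c$. Appendix B gives pseudocode.

**The test.** For $t>0$, put $v_a=Bc_a/t$. Call $a$ *common* if $v_a\ge L^{-2}$ and *rare* otherwise. Define

$$
\begin{aligned}
&\text{common:}&& s_a=\lceil4L\sqrt{v_a}\rceil,&&\psi_a(z)=\max(z/v_a,\,v_a/z)^{s_a},\\
&\text{rare:}&& s_a=4,&&\psi_a(z)=\max(1,\,L^2z/3)^4,
\end{aligned}
$$

and let $S_a=Ls_a$. The test checks the following conditions in order, using at most $4L^2$ passes.

- **(T1)** $t>0$ and $|c|\le2t$.
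- **(T2)** Each common $a$ satisfies $c_a>S_a$, $\;B\hat q_a(c+S_ae_a)\le v_ae^{2/S_a}$ and $B\hat q_a(c-S_ae_a)\ge v_ae^{-2/S_a}$.
- **(T3)** Each rare $a$ satisfies $\prod_{j=0}^{S_a-1}B\hat q_a(c+je_a)\le e\,(3/L^2)^{S_a}$.

**The jump.** Put $k^0_a=\lfloor v_a\rfloor$ and

$$
g_a(j)=\sup_{z\ge0}\frac{\pi(j;z)}{\psi_a(z)},\qquad g(k)=\prod_ag_a(k_a).
$$

Repeat the following trial until an increment $k$ is accepted.

1. Draw $k$ with probability proportional to $g(k)$. Set $d_a=|k_a-k_a^0|$, $\;\chi=L+\sum_{a:v_a\ge1}d_a^2/v_a$ and $m=\lceil64L\chi\rceil$.

2. Join $c+k^0$ to $c+k$ by unit steps, one coordinate at a time, taking the coordinates with $v_a\ge1$ first. Let $u_i$ be the change in $\log M$ at step $i$. By (1), it is plus or minus a log-probability, so one pass would give the network's version $\hat u_i$. Define
$$
\alpha(k)=\frac{e^{-16}}{g(k)}\prod_a\Big[\pi(k_a^0;v_a)\,\frac{B^{k_a-k_a^0}\,k_a^0!}{k_a!}\Big]\exp\Big(\sum_iu_i\Big). \tag{3}
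$$
By (2), this is proportional to $P_{c,B}(k)/g(k)$.

3. If $v_a\ge1$ and $d_a>m$, cut the steps in coordinate $a$ into $m$ consecutive groups whose sizes differ by at most one. Every other step forms its own group. Evaluate $\hat u$ at both ends of each group. Let $u_i^-\le u_i^+$ be the two values for the group containing $i$.

4. Let $\alpha^+(k)$ be (3) with each $u_i$ replaced by $u_i^+$. Reject with probability $1-\min(1,\alpha^+(k))$.

5. Draw independent standard exponentials $E_i$. Accept if $E_i\ge u_i^+-\tilde u_i$ for all $i$, where $\tilde u_i$ is $\hat u_i$ clipped to $[u_i^-,u_i^+]$. Step $i$ needs a pass only when $E_i<u_i^+-u_i^-$.

Throughout, $C$ denotes a universal constant that may change between occurrences, and $W_1$ is the Wasserstein distance.

**Theorem 1 (Predictive resampling at logarithmic cost).** *Let $N\ge2$, and let Assumptions 1 and 2 hold with $\eta\le1/(16L^2\sqrt N)$. Leap, which knows neither $\nu$ nor $\eta$, outputs $Y_1,\dots,Y_N$ with the following properties.*

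1. *The expected number of passes is at most $CL^8\log N$. The largest $|c|$ queried has expectation at most $CL^2N$.*
2. *$\mathrm{KL}\big(\mathcal L(Y_{1:N})\,\big\|\,\int\theta^{\otimes N}d\nu\big)\le CL^2N\eta^2$. In particular, the simulation is exact when $\eta=0$.*
3. *The average $\bar Y$ satisfies $W_1\big(\mathcal L(\bar Y),\mathcal L(\mu\mid\mathcal D)\big)\le C\big(N^{-1/2}+L\eta\log N\big)$.*

The cost is independent of the prior because, conditionally on any $\theta$, the counts concentrate around $t\theta$. This makes the test on the $i$th interval of a given length fail with probability exponentially small in $i$. For fixed $L$, the expected number of splits at each scale is therefore bounded.

**Remark 1 (Inexact networks).** Taking $N$ ordinary steps gives the KL bound $N\eta^2/2$, which has the same order in $N$ and $\eta$ as claim 2. For fixed $L$, taking $N$ of order $\eta^{-2}$ gives Wasserstein error $O(\eta\log(1/\eta))$ in $O(\log(1/\eta))$ expected passes.

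### 2.4 Continuous responses

A smooth response density can be replaced by its values on a small grid. Appending grid points to the data then has almost the same effect as observing a discrete response.

**Theorem 2 (Gaussian mixtures).** *Fix $\sigma_0\in(0,1]$. Suppose that, for each $\omega$, the response law at $x$ is a mixture of laws $\mathcal N(v,\sigma^2)$ with $(v,\sigma)\in[0,1]\times[\sigma_0,1]$. Suppose that the network's predictive log-density is a fixed function of the appended rows and is uniformly within $\varepsilon^3$ of the exact one. If $\varepsilon$ is small enough in terms of $\sigma_0$, the posterior of the mean response can be sampled to $W_1$ error $\varepsilon$ with at most $C\sigma_0^{-8}\log^9(1/\varepsilon)$ expected passes.*

The mixing distribution and its prior are arbitrary and unknown to the sampler.

## 3 Thompson Sampling with Leap

### 3.1 Problem setup

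Draw $\omega\sim\Pi$. At each round $t\le T$, an i.i.d. context $X_t$, independent of $\omega$, arrives. The learner plays an arm $A_t$ and receives a reward with mean $f_0(X_t,A_t)$. Regret is the total gap between the best mean reward and that of the chosen arm. The prior may make the arms dependent.

### 3.2 The algorithm and its regret

Leap-TS visits the arms in order. For each arm it generates $N$ rewards with Leap, using as data the history and the rows already generated for earlier arms. It plays the arm with the largest generated average, then discards the generated rows.

Let $\rho(\delta)$ be the probability, over $\omega\sim\Pi$ and a random context, that the two largest mean rewards differ by at most $\delta$.

**Theorem 3 (Coupling with exact TS).** *Under Assumption 1 and with an exact network, Leap-TS uses at most $CKL^8\log N$ expected passes per round. For each $\delta>0$, it can be coupled with exact TS under $\Pi$ so that all $T$ actions agree, except with probability $T(\rho(\delta)+2Ke^{-N\delta^2/2})$. Consequently,*

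$$
\big|\mathbb E[\mathrm{Regret}_T^{\mathrm{Leap}}]-\mathbb E[\mathrm{Regret}_T^{\mathrm{TS}}]\big|\le T^2\big(\rho(\delta)+2Ke^{-N\delta^2/2}\big).
$$

This follows the coupling decomposition of [13], with an explicit approximation term. If $\rho(\delta)=O(\delta^\beta)$ for some $\beta>0$, a value of $N$ polynomial in $KT$ makes that term at most one. For fixed $L$, the cost is then $O(K\log(KT))$ passes per round. The arms are sampled jointly, so the theorem also covers joint encoding, which [13] treats heuristically.

**Remark 2 (Imagined rewards).** With an exact network, Leap-TS has the same law as the algorithm IRTS-A of [16] with $N$ imagined rewards per arm. The regret bounds of [16] therefore apply, with $O(K\log N)$ passes per round for fixed $L$.

**Related work.** Freer and Roy [7] show that the mixing measure of a computable exchangeable sequence is computable. Our question is the number of predictions needed to sample it. Anari et al. [1] sample general sequences exactly in sublinearly many parallel rounds, but their total number of queries is at least linear. Block schedules for masked diffusion [4] save passes at a cost polynomial in the inverse error.

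The closest algorithmic work is that of Chen et al. [3]. They obtain polylogarithmic dependence on accuracy for diffusion models by running rejection steps from scores alone. In our terms, their setting corresponds to Gaussian responses with known variance, and their output is approximate.

We borrow the idea of checking an acceptance event at a few random points from Beskos and Roberts [2]. Bracketing a convex log-density is the idea behind [8], and the ratio identity in (1)–(2) is Robbins' formula [12]. The additions here are the tail certificate, the treatment of rare responses, and the prior-independent bound on the recursion.

## 4 Lower Bounds

Call a sampler *$(\varepsilon,\eta)$-accurate* for a given set of response values if its output is within $W_1$ distance $\varepsilon$ of the posterior of $\mu$ whenever Assumptions 1 and 2 hold. Its *cost* is its worst-case expected number of passes. It may be randomized and adaptive, and may use arbitrarily long contexts. Our hard instances have one covariate value and no observed data, so count vectors describe all possible contexts.

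**Theorem 4 (Binary responses).** *Fix $\tau\ge3$. For all sufficiently small $\varepsilon$, every $(\varepsilon,\varepsilon^\tau)$-accurate sampler for binary responses has cost at least*

$$
\frac{\log(1/\varepsilon)}{C\log\log(1/\varepsilon)}.
$$

The proof hides one sign at each of many scales of the prior. A pass reveals at most one sign, while a posterior draw is correlated with all of them.

**Theorem 5 (Unrestricted responses).** *Fix $\tau\ge3$. For all sufficiently small $\varepsilon$, there is a finite set of response values in $[0,1]$, depending on $\varepsilon$, for which every $(\varepsilon,\varepsilon^\tau)$-accurate sampler has cost at least*

$$
\frac{\varepsilon^{-2}}{C\tau\log(1/\varepsilon)}.
$$

*For the same set, every $(\varepsilon,0)$-accurate sampler has cost at least $1/(C\varepsilon)$.*

By Remark 1 and Pinsker's inequality, $\lceil\varepsilon^{-2}\rceil$ ordinary steps are $(\varepsilon,\varepsilon^\tau)$-accurate for small $\varepsilon$. The first bound is therefore tight up to its logarithm. The second shows that Theorems 1 and 2 need some restriction on the responses, even with an exact network. The proof combines moment matching, as in [15, 17], with hidden linear constraints in the spirit of [1].

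## 5 Discussion

The results separate two sources of complexity. For a draw at one query, a richer prior over regression functions does not increase our bound on the number of passes. A richer family of response laws can increase the required number exponentially.

**Computation.** We count passes and report no experiments. The constants and the power of $L$ are large and have not been optimized. Contexts can contain on the order of $N$ appended rows, although at most $L$ of them are distinct at each query. Unlike the prefixes in [13], these contexts change between rounds.

**Network error.** Assumption 2 concerns contexts with repeated queries. It does not follow from a small average pretraining loss, and we have not checked it for an existing PFN. Priors under which covariates are informative about the regression function are also outside our model.

**Extensions.** The $\log\log$ gap for binary responses remains open, as does a logarithmic lower bound when $\eta=0$. The optimal dependence on $L$ is also open.

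## A Proofs

### A.1 Proof of Theorem 1

Write $\phi(\xi)=e^\xi-1-\xi$ and $z_a=B\theta_a$. For common $a$, put $\xi_a=\log(z_a/v_a)$, and note that $4\le s_a\le5L\sqrt{v_a}$. Under (T1) we have $\sum_av_a\le2B<8N$. Hence $S_a\le15L^2\sqrt N$ and $\eta S_a\le1$ for all $a$.

**Part 1: What the test certifies.** Fix a call whose test passes. Write $P=P_{c,B}$ and $d=\sum_ad_a$.

*Step 1a: An envelope.* For common $a$, monotonicity of $q_a$ and (T2) give

$$
\mathbb E_c\Big(\frac{z_a}{v_a}\Big)^{S_a}=\prod_{j=0}^{S_a-1}\frac{Bq_a(c+je_a)}{v_a}\le e^3,\qquad
\mathbb E_c\Big(\frac{v_a}{z_a}\Big)^{S_a}=\prod_{j=1}^{S_a}\frac{v_a}{Bq_a(c-je_a)}\le e^3.
$$

For rare $a$, (T3) gives $\mathbb E_c(L^2z_a/3)^{S_a}\le e^2$. In both cases $\mathbb E_c\psi_a(z_a)^L\le e^4$. Hölder's inequality and (2) now yield

$$
\mathbb E_c\prod_a\psi_a(z_a)\le e^4,\qquad P(k)\le e^4g(k). \tag{4}
$$

*Step 1b: Moments of the envelope.* We have $\psi_a(v_a)=1$, and $\psi_a(z)$ does not decrease as $z$ moves away from $v_a$. Therefore

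$$
\pi(j;v_a)\le g_a(j)\le\pi(j;v_a)+\int_0^\infty\frac{|\partial_z\pi(j;z)|}{\psi_a(z)}\,dz.
$$

Since $\partial_z\pi(j;z)=\pi(j;z)(j-z)/z$, Cauchy–Schwarz and the Poisson moments give

$$
\sum_j|\partial_z\pi|\le z^{-1/2},\qquad
\sum_j|\partial_z\pi|\,(j-v_a)^2\le Cz^{-1/2}\big(1+v_a+(z-v_a)^2\big).
$$

For common $a$, substituting $z=v_ae^\xi$ shows that

$$
\int\frac{z^{-1/2}}{\psi_a(z)}dz\le\frac{3\sqrt{v_a}}{s_a}\le\frac1L,\qquad
\int\frac{z^{-1/2}(z-v_a)^2}{\psi_a(z)}dz\le\frac{Cv_a^{5/2}}{s_a^3}\le Cv_a.
$$

For rare $a$, direct integration bounds these integrals by $4/L$ and $C$. Thus $1\le\sum_jg_a(j)\le1+4/L$ and $\sum_jg_a(j)(j-k_a^0)^2\le C(1+v_a)$. It follows that

$$
1\le\sum_kg(k)\le e^4,\qquad\sum_kg(k)\,d^2\le CL^2B,\qquad\sum_kg(k)\Big(\chi+\sum_{a:v_a<1}d_a\Big)\le CL. \tag{5}
$$

*Step 1c: Comparison with independent Poisson counts.* Let $H=\{a:v_a\ge1\}$. For $k$ vanishing outside $H$, put $W(k)=P(k)/\prod_a\pi(k_a;v_a)$. For common $a$,

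$$
\pi(j;z_a)/\pi(j;v_a)=\exp\{(j-v_a)\xi_a-v_a\phi(\xi_a)\}. \tag{6}
$$

By (4), the event $\prod_a\psi_a(z_a)\le e^5$ has probability at least $1/2$. On this event, the common coordinates satisfy $\sum s_a|\xi_a|\le5$. Hence $|\xi_a|\le5/4$ and $\sum v_a\phi(\xi_a)\le\sum v_a\xi_a^2\le2$. The rare coordinates satisfy $\sum z_a\le3e^{5/4}/L\le6$. This proves the lower bound in

$$
-9-5\max_a\frac{|k_a-v_a|}{s_a}\le\log W(k)\le L-|H|+\sum_{a\in H}\frac{(k_a-v_a)^2}{v_a}. \tag{7}
$$

The upper bound follows from $\pi(j;z)\le\pi(j;j)$ and $j\log(j/v)-j+v\le(j-v)^2/v$.

At $k=k^0$, each factor (6) is at most $e^{|\xi_a|}\le\psi_a(z_a)$, and each rare factor is at most $e^{1/L^2}$. Together with (4) and (7), this gives

$$
e^{-11}\le W(k^0)\le e^5,\qquad\alpha(k)=\frac{e^{-16}P(k)}{W(k^0)\,g(k)}\le e^{-1}\quad\text{for all }k. \tag{8}
$$

**Part 2: Accuracy and cost of a jump.**

*Step 2a: The brackets are tight.* Along the segment for one coordinate, the $u_i$ are nondecreasing, because $\log M$ is convex in that coordinate.

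Consider $a\in H$ with $d_a>m$. Since $m\ge2d_a^2/v_a$, we have $k_a^0\ge2d_a$. We can therefore extend this segment by $d_a$ steps at each end and keep the increment vectors nonnegative. Every increment vector $k'$ on the extended segment vanishes outside $H$ and satisfies $|k'_b-v_b|\le2d_b+1$ for $b\in H$. By (7), $|\log W(k')|\le8\chi$.

Along this segment, $\log W$ and $\log M$ differ by an affine function. Comparing slopes with the chords over the two extensions shows that the last and first $u_i$ differ by at most $32\chi/d_a$.

Let $\Delta_i$ be the difference between the exact values of $u$ at the ends of the group containing $i$. Each group has at most $2d_a/m$ steps, so coordinate $a$ contributes at most $64\chi/m\le1/L$ to $\sum_i\Delta_i$. Singleton groups contribute zero. Hence

$$
\sum_i(u_i^+-u_i)\le1+\eta d,\qquad\sum_i(u_i^+-u_i^-)\le1+2\eta d. \tag{9}
$$

*Step 2b: The accepted law.* The value $\tilde u_i$ is the median of $\hat u_i$ and the two end values of its group. By monotonicity, two of these are at most $u_i+\eta$ and two are at least $u_i-\eta$. Thus $|\tilde u_i-u_i|\le\eta$.

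The probability of accepting a proposed $k$ is

$$
\tilde\alpha(k)=\min(1,\alpha^+)\,e^{-\sum_i(u_i^+-\tilde u_i)}=\frac{\alpha(k)\,e^{\sum_i(\tilde u_i-u_i)}}{\max(1,\alpha^+)}.
$$

By (8) and (9), $\alpha^+\le e^{\eta d}$. Therefore $h=\log(\tilde\alpha/\alpha)$ satisfies $|h|\le2\eta d$.

The accepted law is $\tilde P=Pe^h/Z$, where $Z=\sum Pe^h$. By (8) and $\tilde\alpha\le1$, we have $Pe^h\le Cg$. Jensen's inequality, (4) and (5) give $Z\ge e^{-CL\eta\sqrt B}\ge1/C$. Using $Z\log Z\ge Z-1$,

$$
Z\,\mathrm{KL}(\tilde P\|P)\le\sum_kP\,(he^h-e^h+1)\le\tfrac12\sum_k\max(P,Pe^h)\,h^2\le CL^2\eta^2B. \tag{10}
$$

*Step 2c: The cost.* By (9), a trial that proposes $k$ uses at most

$$
2Lm+\sum_{a\notin H}d_a+1+2\eta d
$$

expected passes. By (5), its average over $k$ is at most $CL^3$. A trial accepts with probability $e^{-16}Z/(W(k^0)\sum g)\ge1/C$. By Wald's identity, a jump uses at most $CL^3$ expected passes. Likewise, the sum of $d$ over its trials has expectation at most $CL\sqrt B$.

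**Part 3: The test rarely fails.** Put $\kappa=3600L^4$. For the exact process and $t=iB$, we claim that

$$
\Pr\big(\text{the test fails at }(c(t),t,B)\big)\le4Le^{-i/\kappa}. \tag{11}
$$

We may assume that $\Gamma=i/\kappa\ge1$, since otherwise the bound exceeds one. Write $c=c(t)$ and

$$
I_a=t\theta_a-c_a-c_a\log(t\theta_a/c_a),
$$

with $I_a=t\theta_a$ when $c_a=0$. The Poisson Chernoff bound gives $\Pr(I_a>u\mid\theta)\le2e^{-u}$, so $\mathbb Ee^{I_a/2}\le3$. Also $\Pr(|c|>2t)\le e^{-t/3}$. By Markov's inequality, except with probability $4Le^{-\Gamma}$, condition (T1) holds and

$$
\mathbb E_ce^{I_a/2}\le e^\Gamma\quad\text{for all }a. \tag{12}
$$

We show that (T2) and (T3) then hold.

*Common responses.* Here $I_a=c_a\phi(\xi_a)$ and $c_a=\kappa\Gamma v_a\ge144S_a^2\Gamma$. The function $\lambda(j)=\log\mathbb E_ce^{j\xi_a}$ is convex and vanishes at zero. The inequality $y\xi\le\phi(\xi)+y^2$, valid for $y\ge-1$, and (12) give

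$$
\lambda(j)\le\Gamma+2j^2/c_a\quad\text{for }j\ge-c_a/2.
$$

Apply this at $j=\pm\sqrt{c_a\Gamma}/2$ and use convexity to get $\lambda(\pm2S_a)\le6S_a\sqrt{\Gamma/c_a}\le1/2$. Since $\lambda(j)+\lambda(-j)\ge0$, we have $|\lambda|\le1/2$ on $[-2S_a,2S_a]$. Comparing slopes with chords gives, for $j=\pm S_a$,

$$
\Big|\log\frac{Bq_a(c+je_a)}{v_a}\Big|=|\lambda(j+1)-\lambda(j)|\le\frac1{S_a}.
$$

Since $\eta\le1/S_a$, condition (T2) holds.

*Rare responses.* Put $X=t\theta_a/4$ and $x_0=\Gamma+c_a/2+S_a$. Since $I_a\ge t\theta_a/2-c_a$, (12) gives $\mathbb E_ce^{X-x_0}\le1$. We have $X^{S_a}\le x_0^{S_a}e^{S_a(X-x_0)/x_0}$ and $S_a\le x_0$. Jensen's inequality therefore gives $\mathbb E_cX^{S_a}\le x_0^{S_a}$. Hence

$$
(\mathbb E_cz_a^{S_a})^{1/S_a}\le4x_0/i\le2v_a+20L/\kappa\le3/L^2.
$$

Network error changes the product in (T3) by a factor of at most $e$, so (T3) holds. This proves (11).

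**Part 4: Claims 1 and 2.** Call an interval a *leaf* if it is crossed without being split. The *record* of a run consists of its leaves, their end states, the final ordinary steps and the output.

Consider an ideal run that uses the same tests, but draws all increments and ordinary steps from their exact laws. By the Markov property, its states at the ends of leaves can be read from a single path of $c(\cdot)$. The total count is independent of $\theta$, and given the total and $\theta$ the counts are multinomial. The ideal output therefore has law $\int\theta^{\otimes N}d\nu$.

Let $\mathbb P$ and $\tilde{\mathbb P}$ be the laws of the ideal and actual records. By Hoeffding's lemma, an ordinary step has KL error at most $\eta^2/2$. By (10), a leaf of length $B$ thus contributes at most $CL^2\eta^2B$. Each time $2^j\le t_\star$ is the end of a leaf, because tests at $t=0$ fail. Let $\mathrm{KL}_j$ be the divergence of the records up to that time. The chain rule gives

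$$
\mathrm{KL}_j\le CL^2\eta^22^j,\qquad\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le CL^2\eta^2N\le C. \tag{13}
$$

Data processing proves claim 2.

For the cost we use the entropy inequality

$$
\tilde{\mathbb E}X\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)+\log\mathbb Ee^X. \tag{14}
$$

Let $F_B$ count the split intervals of length $B$. If $F_B>j$, one of them has index $i\ge j$. By (11), $\mathbb P(F_B>j)\le8L\kappa e^{-j/\kappa}$, and so $\mathbb Ee^{F_B/(2\kappa)}\le CL\kappa^2$. By (14), $\tilde{\mathbb E}F_B\le CL^5$.

The number of calls is $1+2\sum_BF_B$, and there are $O(\log N)$ lengths. Given its starting state, each call uses at most $CL^3$ expected passes outside its recursive calls.

Let $F=(N-|c(t_\star)|)_+$ be the number of final steps. Since $\mathbb P(F>0)\le e^{-N/4}$, we have $\mathbb Ee^{F/4}\le2$, and so $\tilde{\mathbb E}F\le C$. The expected total is at most $CL^8\log N$.

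Finally, every queried $|c|$ is bounded by the sum of three quantities: the number of ordinary steps, $15L^2\sqrt N$, and the sum over jumps of $2B+\sum_{\text{trials}}d$. By Step 2c, this has expectation at most $CL^2N$.

**Part 5: Claim 3.** Let $f$ be 1-Lipschitz and let $t_\star=2^J$. Define $V_{-1}=\mathbb Ef(\mu)$ and $V_j=\mathbb E[f(\mu)\mid c(2^j)]$ for $0\le j\le J$. These are fixed functions of the states, so they are also defined on the actual record.

For $\hat\mu_t=\sum_ay_ac_a(t)/t$ and $t\ge1$, the Poisson moment generating function gives $\mathbb Ee^{\sqrt t|\hat\mu_t-\mu|}\le2e$. For $t=2^j$,

$$
|V_j-f(\mu)|\le\mathbb E\big[|\hat\mu_t-\mu|\,\big|\,c(t)\big]+|\hat\mu_t-\mu|.
$$

By convexity, $\mathbb E\exp(2^{j/2}|V_j-f(\mu)|/2)\le2e$. This also holds for $j=-1$.

Under $\mathbb P$, the variable $X_j=2^{j/2}(V_j-V_{j-1})$ therefore has mean zero and satisfies $\mathbb Ee^{|X_j|/5}\le2e$. It follows that $\log\mathbb Ee^{uX_j}\le Cu^2$ for $|u|\le1/10$. Apply (14) to $uX_j$ and the records up to time $2^j$. Optimizing over $u$ and using (13),

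$$
|\tilde{\mathbb E}(V_j-V_{j-1})|\le C2^{-j/2}\sqrt{\mathrm{KL}_j}\le CL\eta.
$$

Hoeffding's inequality for $\bar Y-\mu$ and the bound for $V_J$ give $\mathbb E\exp(\sqrt N|f(\bar Y)-V_J|/C)\le C$. By (14), $\tilde{\mathbb E}|f(\bar Y)-V_J|\le C/\sqrt N$. Summing over $j$ and applying Kantorovich duality proves claim 3. ∎

### A.2 Proof of Theorem 2

Put $N=\lceil\varepsilon^{-3}\rceil$, $\delta=N^{-3}$, $\Lambda=\log(1/\delta)$ and $h=\sigma_0/\sqrt\Lambda$. Let $y_1,\dots,y_L$ be the points of $h\mathbb Z$ in $[-4\sqrt\Lambda,4\sqrt\Lambda]$, so that $L\le9\Lambda/\sigma_0$.

For a component density $p=\mathcal N(v,\sigma^2)$, Poisson summation gives

$$
h\sum_{y\in h\mathbb Z}p(y)=\sum_{j\in\mathbb Z}b_j,\qquad h\sum_{y\in h\mathbb Z}y\,p(y)=\sum_{j\in\mathbb Z}\Big(v+\frac{2\pi\mathrm ij\sigma^2}h\Big)b_j,
$$

where $b_j=\exp(2\pi\mathrm ijv/h-2\pi^2j^2\sigma^2/h^2)$. Since $\sigma/h\ge\sqrt\Lambda$ and $\sigma\le1$, the terms with $j\ne0$ contribute $O(\delta^2)$. By the Gaussian tail bound, so do the omitted grid points.

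Now let $p_\omega$ be the response density and $\mu$ its mean. Put $Z_\omega=h\sum_ap_\omega(y_a)$ and $\theta_a=hp_\omega(y_a)/Z_\omega$. Averaging over components shows that, for small $\varepsilon$,

$$
|\log Z_\omega|\le\delta,\qquad\Big|\sum_ay_a\theta_a-\mu\Big|\le\delta.
$$

Let $\nu$ be the posterior law of $\theta$, and define $q$ by (1). After appending the grid counts $c$, the exact predictive density at $y_a$, multiplied by $h$, is

$$
\mathbb E[Z_\omega^{|c|+1}\theta^{c+e_a}\mid\mathcal D]\,\big/\,\mathbb E[Z_\omega^{|c|}\theta^c\mid\mathcal D].
$$

Its logarithm is within $(2|c|+1)\delta$ of $\log q_a(c)$. Normalizing the network's density values over the grid thus gives a vector $\hat q(c)$ with log error at most $8\varepsilon^3$ whenever $|c|\le N^2$.

Run Leap with this $\hat q$ and output $\bar Y$ clipped to $[0,1]$. If it requests $|c|>N^2$, stop and output zero.

For the analysis, set $\hat q(c)=q(c)$ for $|c|>N^2$. Theorem 1 then applies for small $\varepsilon$, after rescaling the grid to $[0,1]$. By claim 1, the stopping probability is at most $CL^2/N$. The $W_1$ error is therefore at most

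$$
C\sqrt\Lambda\,(N^{-1/2}+L\varepsilon^3\log N)+\delta+CL^2/N=o(\varepsilon).
$$

The expected number of passes is at most $CL^8\log N\le C\sigma_0^{-8}\log^9(1/\varepsilon)$. ∎

### A.3 Proof of Theorem 3

Apply Theorem 1 to each arm in turn. This gives the cost. By the chain rule, it also shows that the generated rewards have the following joint law: draw one $\tilde\omega_t$ from the posterior, then draw $N$ independent rewards per arm under $\tilde\omega_t$.

Run exact TS, and at each round generate such rewards from its posterior draw. Let Leap-TS use these rewards for as long as the two histories agree. A first disagreement requires that the two largest means under $\tilde\omega_t$ differ by at most $\delta$, or that some generated average is more than $\delta/2$ from its mean.

Under exact TS, $(\tilde\omega_t,X_t)$ has the same law as $(\omega,X_t)$. The first event therefore has probability $\rho(\delta)$. By Hoeffding's inequality, the second has probability at most $2Ke^{-N\delta^2/2}$. A union bound gives the coupling. The regret bound follows because regret lies in $[0,T]$. ∎

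### A.4 Proof of Theorem 4

Here $\theta=\mu$ is a scalar. Put $\eta=\varepsilon^\tau$, $\Lambda=\lceil10\log(1/\eta)\rceil$, $R=\Lambda^6$ and $D=\lfloor\log(1/\varepsilon)/(2\log R)\rfloor$.

**Part 1: The priors.** Define $h$ on $[-1,1]$ by $h(\cos u)=\operatorname{sgn}\sin((\Lambda+1)u)$ for $u\in[0,\pi]$. It has $\Lambda+1$ constant pieces. It is orthogonal to all polynomials of degree less than $\Lambda$, because the square wave is orthogonal to $\sin(ju)$ for $1\le j\le\Lambda$.

We construct nested *cells*, of length $\ell_j=R^{1-j}/3$ at level $j$. The only level-1 cell is $[1/3,2/3]$. Let $h_j$ be a rescaled copy of $h$ on each level-$j$ cell and zero elsewhere. Call the endpoints of its pieces the *level-$j$ breakpoints*. In each piece, pack as many level-$(j+1)$ cells as possible at distance at least $\ell_j/\Lambda^3$ from its ends. This leaves at most a fraction $6/\Lambda^2$ of each cell uncovered.

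For $\sigma\in\{\pm1\}^D$, put

$$
p^{(j)}=\prod_{i\le j}(1+\sigma_ih_i/2),\qquad p_\sigma=p^{(D)}.
$$

On each level-$j$ cell, $p^{(j-1)}$ is constant and $h_j$ has mean zero. Hence these are probability densities on $[0,1]$, with values in $[2^{-D},2^D]$.

For small $\varepsilon$, the level-$j$ cells have total mass at least $(1-9D/\Lambda^2)/3\ge0.3$. The integral $\int\sigma_jh_jp_\sigma$ is half of this mass. Define

$$
\tilde h_j(\theta)=h_j(\theta)\min\{1,\ \Lambda^3\ell_j^{-1}\operatorname{dist}(\theta,\text{level-}j\text{ breakpoints})\}.
$$

This function is bounded by one and is $3\varepsilon^{-1/2}$-Lipschitz. It differs from $h_j$ on mass at most $9/\Lambda^2$. Thus any output $\hat\mu$ within $W_1$ distance $\varepsilon$ of $p_\sigma$ satisfies

$$
\mathbb E\,\sigma_j\tilde h_j(\hat\mu)\ge1/10\quad\text{for all }j\le D. \tag{15}
$$

**Part 2: A pass reveals one sign.** Consider a context with $a$ ones and $b$ zeros. Put $n=a+b+1$, $w=\sqrt{\Lambda/n}$ and $I=[a/n-w,\,a/n+w]$. Up to a known factor, the predictive odds are the ratio of $\int fp_\sigma$ for two Beta densities

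$$
f\propto\theta^{a'}(1-\theta)^{n-a'},\qquad a'\in\{a,a+1\}.
$$

Each is the density of an order statistic of $n+1$ uniform variables. By Hoeffding's inequality, its mass outside $I$ is at most $2e^{-\Lambda/2}$.

Call level $j$ *fine* if $\ell_j\le w/\Lambda$. Take a fine cell $J$ that meets $I$, and the complex disc of radius $\ell_j$ about its midpoint. This disc stays at distance at least $1/6$ from 0 and 1. On it,

$$
|f'(\zeta)/f(\zeta)|=\frac{|a'-n\zeta|}{|\zeta(1-\zeta)|}\le Cnw.
$$

Since $nw\ell_j\le1$, the function $\log f$ varies by at most $C$ on the disc. By Cauchy's estimates, a polynomial of degree less than $\Lambda$ approximates $f$ on $J$ with relative error $C2^{-\Lambda}$. Hence $|\int_Jfh_j|\le C2^{-\Lambda}\int_Jf$.

Let $j_*$ be the number of levels in $\{1,\dots,D\}$ that are not fine. Removing the fine factors one at a time gives

$$
\Big|\int fp_\sigma-\int_Ifp^{(j_*)}\Big|\le CD2^De^{-\Lambda/2}\le C\eta^2\int fp_\sigma,
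$$

where we used $\int fp_\sigma\ge2^{-D}$ and $D\le\log(1/\eta)$.

At most one level $j\le j_*$ has a breakpoint in $I$. Indeed, breakpoints of levels $j<j'\le j_*$ are separated by at least $\ell_j/\Lambda^3\ge\Lambda^3\ell_{j'}>2w$. All other factors of $p^{(j_*)}$ are constant on $I$ and cancel from the odds.

There is therefore an index $j(a,b)$ such that changing the other signs alters each predictive log-probability by at most $C\eta^2\le\eta$. Let the network for $p_\sigma$ return the exact prediction for the sign vector whose entries all equal $\sigma_{j(a,b)}$. This network satisfies Assumption 2.

**Part 3: Counting.** Draw $\sigma$ uniformly. Each pass reads one sign, and the unread signs remain uniform given the sampler's observations. Thus $\mathbb E\,\sigma_j\tilde h_j(\hat\mu)$ is at most the probability that sign $j$ is read. Summing (15) shows that the expected number of passes is at least $D/10$. ∎

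### A.5 Proof of Theorem 5

**Part 1: Two laws with similar moments.** Put $r=\lfloor1/(40\varepsilon)\rfloor$. Let $\nu_\pm$ be the law of $\vartheta=\cos^2(u/2)$ when $u$ has density $(1\pm\cos ru)/\pi$ on $[0,\pi]$. With $T_j$ the Chebyshev polynomials, define

$$
G(\vartheta)=\frac14\Big(\frac{T_r(2\vartheta-1)}r-\frac{T_{r-2}(2\vartheta-1)}{r-2}\Big),
$$

extended by constants outside $[0,1]$. Then $G'(\vartheta)=T_{r-1}(2\vartheta-1)$ on $[0,1]$, so $G$ is 1-Lipschitz. Also $|G|\le1/r$ and $\int G\,d(\nu_+-\nu_-)=1/(4r)$.

For $a+b=s\ge1$, the function $f(u)=\vartheta^a(1-\vartheta)^b$ is a nonnegative trigonometric polynomial of degree $s$. In terms of its Fourier coefficients,

$$
m_\pm(a,b):=\int\vartheta^a(1-\vartheta)^b\,d\nu_\pm=\hat f(0)\pm\hat f(r).
$$

At a complex argument $u+\mathrm iy$ we have $|\vartheta|+|1-\vartheta|=\cosh y$. Therefore $|f(u+\mathrm iy)|\le e^{sy^2/2}\max f$. Shift the contour by $r/s$ and use $\max f\le(2s+1)\hat f(0)$ to get

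$$
|\hat f(r)|\le(2s+1)e^{-r^2/(2s)}\hat f(0).
$$

For $\eta=\varepsilon^\tau$, take $k=\lfloor r^2/(2\log(15r^2/\eta))\rfloor$. For $\eta=0$, take $k=r-1$, so that $\hat f(r)=0$ when $s\le k$. In both cases,

$$
|\log m_+(a,b)-\log m_-(a,b)|\le\eta/2\quad\text{for }a+b\le k. \tag{16}
$$

**Part 2: The priors.** Put $m=\lceil4\varepsilon^{-2}\rceil\ge k$ and $p=64m$. A *symbol* consists of a position $i\in[m]$, a bit, and a *share* in $\mathbb Z_p$ for each set $A\subseteq[m]$ containing $i$. Give the $L$ symbols distinct response values in $[0,1]$, each within $\varepsilon/4$ of its bit.

For $\sigma\in\mathbb Z_p^m$, define priors $\Pi_{\pm,\sigma}$ as follows. With probability $1/2$, the response law is uniform on all symbols. Otherwise:

1. Draw $\vartheta\sim\nu_\pm$, and draw an independent Bernoulli$(\vartheta)$ bit for each position.
2. Independently for each nonempty $A$, draw the shares at the positions in $A$ uniformly, subject to their sum being $\sigma_{|A|}$.
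3. Let the response law be uniform on the resulting $m$ symbols.

In this second case $\mathbb E|\mu-\vartheta|\le\varepsilon/2$. For every $\sigma$, an accurate sampler must therefore satisfy

$$
\mathbb E_+G(\hat\mu)-\mathbb E_-G(\hat\mu)\ge\frac1{8r}-\frac{5\varepsilon}2\ge\frac1{16r}.
$$

Since $|G|\le1/r$, under any coupling its two outputs differ with probability at least $1/32$.

**Part 3: The networks.** Let $S$ be the set of positions appearing in a context $c$. Call $c$ *consistent* if it has only one distinct symbol at each position in $S$, and the shares of every nonempty $A\subseteq S$ sum to $\sigma_{|A|}$. If $a$ of these positions carry bit one, then

$$
2M_\pm(c)=L^{-|c|}+\mathbf 1\{c\text{ consistent}\}\,m^{-|c|}\,w_S\,m_\pm(a,|S|-a),
$$

where $w_S$ is the probability of the displayed shares and depends only on $S$.

This formula shows that Assumption 1 holds, and that inconsistent contexts have uniform predictions. It also shows that the prediction at $c$ depends on $\sigma$ only through its first $|S|+1$ entries.

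Use the exact network for $\Pi_{+,\sigma}$. For $\Pi_{-,\sigma}$, return the prediction of $\Pi_{+,\sigma}$ when $|S|<k$, and the exact prediction otherwise. By (16), both networks satisfy Assumption 2.

**Part 4: Long consistent contexts are hard to find.** Draw $\sigma$ uniformly, and use the same internal randomness in both runs. Compare their first $k$ passes with a third run. In the third run, pass $j$ returns the uniform vector if $|S|\ge j$, and the prediction of $\Pi_{+,\sigma}$ otherwise.

By induction, its first $j-1$ answers depend on $\sigma$ only through $\sigma_1,\dots,\sigma_{j-1}$. Its $j$th context is therefore independent of $\sigma_j$. The probability that this context is consistent and has $|S|\ge j$ is at most $1/p$.

Except with probability $k/p\le1/64$, all three runs thus agree for their first $k$ passes. If the sampler has cost $Q$, Markov's inequality shows that the two outputs differ with probability at most $1/64+Q/k$. By Part 2, $Q\ge k/64$. The two choices of $k$ give the two claims. ∎

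## B Algorithm details

The test and the jump are defined in Section 2.3.

```
LEAP(N)
  t* ← the power of two in [2N, 4N)
  c ← ADVANCE(0, 0, t*)
  while |c| < N: take one ordinary step
  return N responses drawn without replacement from c

ADVANCE(c, t, B)
  if B = 1: take Poisson(1) ordinary steps and return the new state
  if (T1)–(T3) hold: return c + JUMP(c, t, B)
  c ← ADVANCE(c, t, B/2)
  return ADVANCE(c, t + B/2, B/2)
```
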